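# Ranking most is easy, ranking the best is hard: a sharp threshold for linear scorers

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses for density ratio estimation are often designed to make a linear scorer accurate at one ratio value, or equivalently at one point of the ROC curve. We determine at which points this goal can be met efficiently when the two classes are symmetric log-concave and otherwise unknown. Suppose some halfspace has false positive rate at most $\alpha$ and recall at least $\beta>\alpha$. Under a standard lattice assumption, this performance can be matched to within $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$ **if and only if $\alpha\le 1/2\le\beta$**. Inside this region, a perceptron on order statistics succeeds with $\tilde O(d/\epsilon^3)$ samples, although convex proper losses fail even in the plane. Outside it, the problem is hard even for learners that may output nonlinear tests. Without symmetry, it is hard at every point. As consequences, linear AUC maximisation is tractable for such classes, and balanced error has a computational threshold at $1/4$.

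## 1. Focusing a linear scorer

Consider samples from a positive class $P$ and a negative class $Q$ on $\mathbb R^d$. Thresholding the density ratio $r=p/q$ is optimal at every false positive rate. A linear scorer is rarely optimal at all of them, so one must decide where it should be accurate. The "ranking the best" problem, for example, concerns only the head of the list (Clémençon & Vayatis, 2007; Boyd et al., 2012).

A popular way to express this decision is through the loss. Building on Buja et al. (2005), Menon & Ong (2016) showed that each proper loss places a weight on each value of $r$, and that any weight can be realised by a convex loss. They used narrow weights to target a chosen ratio value, and proposed least squares importance fitting (LSIF) for the head of the list. Glasserman & Li (2021) study related weights under extreme imbalance. These analyses explain what a loss emphasises. They leave open whether a convex loss, or any efficient method, can match the *best* linear scorer at the chosen point.

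In this paper, we settle this question for symmetric log-concave classes. The family is nonparametric, the two classes may have unrelated shapes, and the Bayes classifier need not be linear. We first give one planar problem on which convex proper losses fail, whatever their weight (Proposition 1). We then show that expected order statistics of a linear score are convex in its parameters (Lemma 3). This yields a simple algorithm for every ROC point with $\alpha\le1/2\le\beta$ (Theorem 4), and for the AUC (Corollary 5). In the other direction, we prove that every remaining point is hard, and that symmetry is necessary (Theorem 6). At the very head of the list, efficient statistical query algorithms barely beat chance, even when a linear scorer does far better (Theorem 8).

Several ingredients have precedent. Optimal linear tests are known for Gaussian classes and certain elliptical generalisations (Anderson & Bahadur, 1962; Kim et al., 2006). Our algorithm rests on the convexity of floating bodies (Meyer & Reisner, 1991; Bobkov, 2010). That theorem has been applied to chance constraints (Lagoa et al., 2005) and, closest to our use, to computing halfspace depth (Anderson & Rademacher, 2020). Learning theory has mostly placed its assumptions on the marginal distribution instead. With a Gaussian marginal and arbitrary labels, matching the best halfspace takes time $d^{\mathrm{poly}(1/\epsilon)}$ (Kalai et al., 2008). Fully polynomial algorithms lose a constant factor (Awasthi et al., 2017), and lattice assumptions exclude exact ones (Diakonikolas et al., 2023; Tiegel, 2023). We know of no earlier characterisation of the tractable ROC points.

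## 2. Background and notation

We fix the learning problem and collect the facts that we use.

### 2.1. Tests and ROC points

A *test* is a map $h\colon\mathbb R^d\to\{0,1\}$, and we write $P(h)=\mathbb E_P[h]$. It is *linear* if $h(x)=[\![w\cdot x>t]\!]$ with $w\ne0$. It *achieves* $(\alpha,\beta)$ if $Q(h)\le\alpha$ and $P(h)\ge\beta$. Its cost at ratio $\rho>0$ is
$$\mathrm{cost}_\rho(h)=\rho\,Q(h)+1-P(h),$$
and its *balanced error* is $\mathrm{cost}_1(h)/2$. For $h=[\![\hat r>\rho]\!]$, the excess cost over the Bayes test is, up to ties, the expected pointwise regret of Menon & Ong (2016, Lemma 4). Their weight functions integrate this quantity over $\rho$.

For $0<\alpha<\beta<1$, we study the following problem.

> $\mathrm{Reach}(\alpha,\beta)$. Given $\epsilon\in(0,1/2)$, samples from $P$ and $Q$, and the promise that some linear test achieves $(\alpha,\beta)$, output with probability at least $2/3$ a test that achieves $(\alpha+\epsilon,\beta-\epsilon)$.

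An algorithm is *efficient* if it and its output test run in time $\mathrm{poly}(d,1/\epsilon)$. We count real arithmetic operations.

### 2.2. Log-concave distributions

A distribution is *symmetric log-concave* if it has a log-concave density with $p(\mu+x)=p(\mu-x)$ for some centre $\mu$. Marginals, products and convolutions preserve this property. A real log-concave variable $Z$ with standard deviation $\sigma$ has a log-concave survival function and satisfies (Lovász & Vempala, 2007, §5)
$$\text{density of }Z\le1/\sigma,\qquad \mathbb P(|Z-\mathbb EZ|>t\sigma)\le e^{1-t}.\tag{1}$$

For $u\in(0,1)$ and $w\ne0$, define the upper quantile $\kappa_Q(u,w)$ by $Q(w\cdot X>\kappa_Q(u,w))=u$. Set $\kappa_Q(u,0)=0$.

### 2.3. Continuous learning with errors

Let $\Gamma=6\sqrt n$. In the CLWE problem, one receives independent pairs $(z,y)$ with $z\sim\mathcal N(0,I_n)$. In the *null* case, $y$ is uniform modulo $2\pi$ and independent of $z$. In the *planted* case,
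$$y=\Gamma\,v\cdot z+\mathcal N(0,1)\pmod{2\pi}$$
for one hidden random unit vector $v$.

The *CLWE assumption* is that no polynomial-time algorithm distinguishes these cases with constant advantage. Such an algorithm would give a polynomial-time quantum algorithm for worst-case GapSVP with a polynomial approximation factor (Bruna et al., 2021; in their notation, $\gamma=\Gamma/\sqrt{2\pi}\ge2\sqrt n$ and $\beta=1/\sqrt{2\pi}$). Only §6 uses this assumption.

## 3. Convex losses do not focus exactly

Convex surrogates can fail on adversarial distributions (Long & Servedio, 2010). We show that two translated squares suffice, even if the loss is chosen with full knowledge of the problem.

**Proposition 1.** *Let $Q$ be uniform on $[0,1]^2$, and let $P$ be its translate by $\Delta=(1/24,1/2)$. Some linear test achieves $(23/96,73/96)$, so that $P(h)-Q(h)\ge50/96$.*

*Let $\ell_1,\ell_{-1}\colon\mathbb R\to\mathbb R$ be convex and differentiable, with no interval on which both are affine. If $s(x)=w\cdot x+b$ minimises $\mathbb E_P\ell_1(s)+\mathbb E_Q\ell_{-1}(s)$ among affine scorers, then every threshold of $s$ has $|P(h)-Q(h)|\le49/96$.*

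*Proof.* The line through $(1/24,1)$ and $(1,1/2)$ cuts a triangle of area $23/96$ from each square. This gives the first claim.

For the second, we may assume $w\neq0$. The first-order conditions imply that
$$V\doteq\mathrm{Cov}_P(\ell_1'(s),X)+\mathrm{Cov}_Q(\ell_{-1}'(s),X)$$
is a multiple of $\Delta$. Let $U$ be uniform on $[-\frac12,\frac12]^2$. Then $V=\mathbb E[\psi(w\cdot U)U]$ for a nondecreasing $\psi$. Since the squares overlap, $\psi$ is nonconstant on the range of $w\cdot U$. In particular, $w_2=0$ would give $V_2=0\ne V_1$, so $w_2\ne0$.

Suppose also that $w_1\ne0$, and let $f$ be the density of $w\cdot U$. Integration by parts in $U_i$ gives
$$V_i=\frac{w_i}{2}\int m_i(t)f(t)\,d\psi(t),\qquad m_i(t)=\mathbb E\left[\tfrac14-U_i^2\mid w\cdot U=t\right].$$
On the chord $w\cdot U=t$, each $U_i$ is uniform on an interval of length $l_i$, where $|w_1|l_1=|w_2|l_2$. We have $m_1\ge l_1/2-l_1^2/3\ge l_1/6$. If the chord cuts off a corner, then $m_2\le l_2/2$. Otherwise $\max(l_1,l_2)=1$ and $m_2\le1/4$. In either case $m_2\le\max(l_1,l_2)/2$, and hence
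$$\frac1{12}=\frac{|V_1|}{|V_2|}\ge\frac13\min\left(\frac{|w_1|}{|w_2|},1\right).$$
Thus $|w_1|\le|w_2|/4$, which also holds when $w_1=0$. The two score distributions are translates with density at most $1/|w_2|$. Therefore $|P(h)-Q(h)|\le|w\cdot\Delta|/|w_2|\le49/96$. ∎

*Remark 1.* The proposition covers every convex, differentiable, strictly proper composite loss on $\mathbb R$, as well as unconstrained LSIF. The obstruction is geometric. A convex loss balances centroids of *caps* of the two classes, while the optimal test balances centroids of their *slices* at the threshold.

## 4. A convexity view of order statistics

To measure a slice rather than a cap, we select the point of a given rank in a batch. The analysis starts from a known fact.

**Lemma 2** (Meyer & Reisner, 1991; Bobkov, 2010). *If $Q$ is symmetric log-concave and $u\le1/2$, then $\kappa_Q(u,\cdot)$ is convex.*

*Proof.* We recall an argument due to Ball. Busemann's theorem, in its log-concave form (Ball, 1988), says the following. If $Z$ has an even log-concave density and $f_\theta$ is the density of $\theta\cdot Z$, then $\theta\mapsto1/f_\theta(0)$ is a norm.

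Centre $X\sim Q$, which changes $\kappa_Q$ by a linear function. Apply the theorem to $Z=(X,U)$, with $U$ independent and uniform on $[-1,1]$. Since $f_{(w,1)}(0)=Q(|w\cdot X|\le1)/2$, the set
$$\{w:\kappa_Q(u,w)\le1\}=\{w:Q(|w\cdot X|\le1)\ge1-2u\}$$
is convex. A nonnegative, positively homogeneous function with a convex unit sublevel set is convex. ∎

Fix a batch size $k$ and draw $X_1,\dots,X_k$ independently from $Q$. Let $L_j(w;Q)$ be the expectation of the $j$th highest score $w\cdot X_l$.

**Lemma 3.** *Let $Q$ be symmetric log-concave, and let $2\le j\le(k+1)/2$.*

1. *$L_j(\cdot\,;Q)$ is convex. If $j=(k+1)/2$, it equals $\kappa_Q(1/2,\cdot)$.*
2. *At $w\ne0$, its gradient is the expectation of the point with the $j$th highest score.*
3. *$\kappa_Q(j/k,w)\le L_j(w;Q)\le\kappa_Q((j-1)/k,w)$.*

*Proof.* The $j$th highest score has the law of $\kappa_Q(U,w)$, where $U$ has density $b(u)\propto u^{j-1}(1-u)^{k-j}$. After centring, $\kappa_Q(1-u,w)=-\kappa_Q(u,w)$. Hence
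$$L_j(w;Q)=\int_0^{1/2}\kappa_Q(u,w)\,\big(b(u)-b(1-u)\big)\,du.$$
Since $j-1\le k-j$, the second factor is nonnegative. It vanishes when $j-1=k-j$. Part 1 now follows from Lemma 2.

For $w\ne0$, the scores are almost surely distinct. The $j$th highest is then locally linear in $w$, with gradient equal to the selected point. It is also Lipschitz with the integrable constant $\max_l\|X_l\|$. Dominated convergence gives part 2.

Part 3 is a Jensen comparison in the style of van Zwet (1964). Log-concavity of the survival function makes $t\mapsto\kappa_Q(e^{-t},w)$ concave and nondecreasing. Moreover,
$$\mathbb E[-\log U]=\sum_{l=j}^k\frac1l\le\log\frac k{j-1}.$$
This proves the upper bound for every $2\le j\le k$. Applying it to $-w$ and rank $k+1-j$ gives the lower bound. ∎

*Remark 2.* On an individual batch, the $j$th highest score is generally nonconvex in $w$. Convexity appears only in expectation, which is all that stochastic gradient descent needs.

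## 5. Reaching a point with the rank perceptron

We now turn Lemma 3 into an algorithm.

### 5.1. The algorithm and its guarantee

Write $\gamma=1-\beta$. Let $k$ be the least odd integer with $k\ge16/\epsilon$, and set
$$j=\min\left\{\lceil\alpha k\rceil+2,\tfrac{k+1}2\right\},\qquad i=\min\left\{\lceil\gamma k\rceil+2,\tfrac{k+1}2\right\}.$$

The *rank perceptron* has three steps.

1. Estimate $S=\mathbb E[(X^+-X^-)(X^+-X^-)^\top]$ from $O(d)$ independent pairs $X^+\sim P$, $X^-\sim Q$. Change coordinates so that the estimate is the identity.
2. Start from any unit vector $w$, and repeat the following $N$ times. Draw $k$ points from each class. Let $x^-$ be the negative with the $j$th highest score, and $x^+$ the positive with the $i$th lowest. Update $w\leftarrow w+\eta\,(x^+-x^-)$ and project onto the unit ball.
3. Average the iterates, and choose a threshold on fresh data.

**Theorem 4.** *Let $\alpha\le1/2\le\beta$. For symmetric log-concave classes, $\mathrm{Reach}(\alpha,\beta)$ has an efficient algorithm that outputs a linear test, with running time uniform in $\alpha,\beta$. If $\alpha,\gamma\le1/2-\epsilon$, the rank perceptron succeeds with*
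$$O\!\left(d\,\epsilon^{-3}\log^4(1/\epsilon)\right)$$
*samples.*

*Proof.* Let $\Delta$ be the mean of $P$ minus the mean of $Q$. Let $\sigma(w)$ be the sum of the standard deviations of $w\cdot X$ under the two classes. Define
$$F(w)=L_j(w;Q)+L_i(-w;P),\qquad K(u,u';w)=\kappa_Q(u,w)+\kappa_P(u',-w).$$
For $w\ne0$, some threshold achieves $(u,1-u')$ exactly when $K(u,u';w)\le0$. The promise therefore supplies a unit vector $w^*$ with $K(\alpha,\gamma;w^*)\le0$. The density bound in Equation 1 gives
$$K(u+1/k,\,u'+1/k;\,w)\le K(u,u';w)-\sigma(w)/k.\tag{2}$$

*A sufficient condition.* The mean and covariance of a log-concave vector can be estimated to any constant relative accuracy from $O(d)$ samples (Adamczak et al., 2010). So with probability $0.99$, step 1 leaves $\frac12I\preceq S\preceq2I$, which we assume from now on.

By Equation 1 and a union bound, the largest absolute value of $k$ centred copies of a log-concave variable has second moment $O(\log^2k)$ times its variance. Consequently,
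$$|F(w)+w\cdot\Delta|=O(\sigma(w)\log k).$$
Also $\|w\|^2/2\le w^\top Sw\le(\sigma(w)+|w\cdot\Delta|)^2$. Thus, for a universal constant $C_0\geq 1$,
$$\|w\|\le C_0\big(|F(w)|+\sigma(w)\log k\big).$$
With $\lambda=1/(2C_0k\log k)$, it follows that
$$|F(w)|\ge\sigma(w)/k\quad\Longrightarrow\quad|F(w)|\ge\lambda\|w\|.\tag{3}$$

It suffices to find a vector with
$$F(w)<\lambda\|w\|.\tag{4}$$
Indeed, such a vector is nonzero, and Equation 3 forces $F(w)<\sigma(w)/k$. By Equation 2 and Lemma 3,
$$K\left(\tfrac{j+1}k,\tfrac{i+1}k;w\right)\le F(w)-\sigma(w)/k<0.$$
Since $(j+1)/k\le\alpha+\epsilon/4$ and $(i+1)/k\le\gamma+\epsilon/4$, some threshold of $w$ achieves $(\alpha+\epsilon/4,\beta-\epsilon/4)$.

*The optimisation.* By Lemma 3, $F$ is convex and $x^--x^+$ is an unbiased estimate of its gradient. The iterates are almost surely nonzero because each increment has a density. Applying the maximal bound above to each coordinate gives
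$$\mathbb E\|x^+-x^-\|^2\le M^2,\qquad M^2=O(d\log^2k).$$
With $\eta=2/(M\sqrt N)$, the standard bound for projected stochastic gradient descent (Nemirovski et al., 2009) states that the average iterate satisfies
$$\mathbb EF(\bar w)-\min_{\|w\|\le1}F(w)\le2M/\sqrt N.\tag{5}$$

*Points away from the boundary.* Suppose $\alpha,\gamma\le1/2-\epsilon$. Then $j=\lceil\alpha k\rceil+2$ and $i=\lceil\gamma k\rceil+2$. Lemma 3 and Equation 2 give
$$F(w^*)\le K(\alpha+1/k,\gamma+1/k;w^*)\le-\sigma(w^*)/k.$$
By Equation 3, $F(w^*)\le-\lambda$. Take $N=O(M^2/\lambda^2)=O(dk^2\log^4k)$ with a large enough constant. Equation 5 and Markov's inequality give $F(\bar w)<0$ with probability $0.99$, so Equation 4 holds. This uses $2kN$ samples.

*The remaining points.* In all cases, Lemma 3 gives $F(w^*)\le K(\alpha,\gamma;w^*)\le0$; when a rank equals $(k+1)/2$, use part 1. For each of the $2d$ signed coordinate vectors $e$, run the same descent on the convex function $F(w)-\lambda\,e\cdot w$.

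For some $e$, we have $e\cdot w^*\ge1/\sqrt d$, so the minimum is at most $-\lambda/\sqrt d$. Multiply $N$ by $O(d)$. With probability $0.99$, that run returns $\bar w$ with $F(\bar w)<\lambda\,e\cdot\bar w$, which implies Equation 4.

*The threshold.* There are at most $2d$ candidate vectors. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2}\log(2d))$ fresh samples estimate the rates of all their thresholds to within $\epsilon/4$, with probability $0.99$. Output any candidate test that empirically achieves $(\alpha+\epsilon/2,\beta-\epsilon/2)$. One exists, and every such test achieves $(\alpha+\epsilon,\beta-\epsilon)$. ∎

*Remark 3.* The guarantee involves no margin, condition number or bound on the density ratio. A small false positive rate is no obstacle either: taking $\epsilon$ proportional to $\alpha$ costs time polynomial in $1/\alpha$.

### 5.2. Pointwise regret and the AUC

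Maximising the AUC over linear scorers is NP-hard in general (Zhou & Skiena, 2023). For symmetric log-concave classes it is always tractable.

**Corollary 5.** *For symmetric log-concave $P,Q$, the following can be found in time $\mathrm{poly}(d,1/\epsilon)$ with probability $2/3$.*

1. *A linear test whose cost at $\rho$ is within $(1+\rho)\epsilon$ of that of any linear test of cost at most $\min(1,\rho)/2$.*
2. *A linear scorer whose AUC is within $\epsilon$ of the best linear AUC.*

*Proof.* A test of cost at most $\min(1,\rho)/2$ has both error rates at most $1/2$. Run Theorem 4 on a grid of pairs $(\alpha,\gamma)\in(0,1/2]^2$ that includes the value $1/2$ and has mesh at most $\epsilon/4$. (Its proof also covers $\alpha=\gamma=1/2$.) Use accuracy $\epsilon/4$, and select by validation. This gives part 1.

For part 2, $D=X^+-X^-$ is symmetric log-concave, and the AUC of $w\ne0$ is $\mathbb P(w\cdot D>0)$. Treat $D$ as the positive class and $-D$ as the negative class. A vector with AUC at least $1-u$ achieves $(u,1-u)$ at threshold zero. Conversely, if $w$ achieves $(u,1-u)$ at threshold $t$, its AUC is at least $1-u$: use the recall if $t\ge0$, and the false positive rate otherwise. The best AUC is at least $1/2$, since $w$ may be negated. A grid over $u\le1/2$ therefore suffices. ∎

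## 6. Hardness at every other point

The restrictions in Theorem 4 arose from convexity. We now show that no algorithm avoids them.

The idea is to make $p=q$ on a strip around the optimal threshold, so that many slightly tilted halfspaces perform equally well. We then hide a ripple along one of them. The ripple preserves log-concavity if the log-densities are curved on the strip. For symmetric classes, this is possible when the threshold lies beyond both centres.

**Theorem 6.** *Under the CLWE assumption, fix $0<\alpha<\beta<1$. There is no efficient algorithm for $\mathrm{Reach}(\alpha,\beta)$, even with nonlinear output, in either of the following settings:*

1. *symmetric log-concave classes, if $\beta<1/2$ or $\alpha>1/2$;*
2. *general log-concave classes.*

*Proof.* Exchanging the classes maps $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$. In part 1 we may therefore assume $\beta<1/2$. Take $d=n+1$ with $n$ large. We will choose $\epsilon=\Theta(n^{-3})$, and we put $\nu=\beta-\alpha-4\epsilon>0$. Implicit constants may depend on $\alpha$ and $\beta$.

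*Step 1: two densities with a common strip.* Let $g(x)=2e^{-x^2/2}$ and $G(x)=\int_0^xg$. We construct log-concave densities $p,q$ on $\mathbb R$, an open interval $J$, and a point $\tau\in J\cap[0,1)$. The interval and the point do not depend on $n$, and:

- **(a)** $p=q=g$ on $J$, with $p\le q$ to its left and $p\ge q$ to its right;
- **(b)** $\int(p-q)_+=\nu$ and $\int_\tau^\infty q=\alpha$;
- **(c)** $\log p(x)+x^2/2$ is concave.

For part 2, take
$$q=g\cdot[\![\alpha-1\le G\le\alpha]\!],\qquad p=g\cdot[\![\alpha+\nu-1\le G\le\alpha+\nu]\!],$$
with $\tau=0$ and $J=G^{-1}((\beta-1,\alpha))$. The three properties are immediate.

For part 1, define $c<\tau<a<R$ by
$$G(c)=\nu,\qquad G(\tau)=\tfrac12-\alpha,\qquad G(a)=\tfrac12,\qquad G(R)=\tfrac12+\nu.$$
Take
$$q(x)=g(x)\,[\![\,|x|\le a\,]\!],\qquad p(x)=g(c+|x-c|)\,[\![\,|x-c|\le R-c\,]\!].$$
These are symmetric probability densities. Let $J=(G^{-1}(\beta-\alpha),a)$, which contains $\tau$ precisely because $\beta<1/2$.

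Since $1<g\le2$ on $[0,1]$, we have $R<1$ and $R-a\le\nu\le2c$. The left endpoint $2c-R$ of the support of $p$ is thus at least $-a$. As $c+|x-c|\ge|x|$, it follows that $p\le q$ to the left of $c$. The densities agree on $[c,a]$, and only $p$ has mass beyond $a$. This proves (a) and (b). Property (c) holds because, on its support,
$$\log p(x)=\text{const}-\tfrac12(x-c)^2-c\,|x-c|.$$

*Step 2: the reduction.* Let $Q=q\otimes\mathcal N(0,I_n)$ and $P_0=p\otimes\mathcal N(0,I_n)$. Fix a smooth $b\colon\mathbb R\to[0,1]$ with compact support in $J$ and $b(\tau)=1$. Put $\omega=\Gamma^2$. For independent $x\sim q$ and $Z\sim\mathcal N(0,1)$, define $\tau_n$ by
$$\mathbb P(x+Z/\Gamma>\tau_n)=\alpha.$$
Then $\tau_n\to\tau$. Set
$$B_0(x,y)=b(x)\sin\big(\omega(x-\tau_n)+y\big).$$
In part 2, let $B=B_0$. In part 1, let $B(x,y)=B_0(x,y)+B_0(2c-x,-y)$. The two summands have disjoint supports, so $|B|\le1$.

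Let $\delta=c_1/\omega^2$ for a small constant $c_1$ depending only on $b$, and set $\epsilon=\delta/(8\omega)$. Negative examples are drawn directly from $Q$. To produce a positive example, take a CLWE pair $(z,y)$ and an independent $x\sim p$. Accept $(x,z)$ with probability $(1+\delta B(x,y))/2$, and otherwise repeat.

In the null case, the output law is $P_0$. In the planted case, it is the law $P_v$ with
$$\frac{dP_v}{dP_0}(x,z)=\frac{1+\delta e^{-1/2}B(x,\Gamma v\cdot z)}{1+O(e^{-\Gamma^2/2})},\tag{6}$$
where the denominator is a normalising constant. The numerator and the estimate of the denominator both follow from the Gaussian characteristic function.

The Hessian of the logarithm of the numerator is at most $O(\delta\omega^2)I$, which is at most $I$ for small $c_1$. By (c), $P_v$ is log-concave. In part 1 it is also symmetric about $(c,0)$.

*Step 3: the planted case satisfies the promise.* Consider
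$$h_v(x,z)=[\![x-\tau_n+v\cdot z/\Gamma>0]\!].$$
By construction, $Q(h_v)=\alpha$. The difference $p-q$ vanishes in a fixed neighbourhood of $\tau$, so (a) and (b) give
$$P_0(h_v)\ge\alpha+\nu-e^{-\Omega(n)}.$$

The reflected summand of $B$, when present, is supported a fixed distance to the left of $\tau$. It contributes at most $e^{-\Omega(n)}$ in absolute value to $\mathbb E_{P_0}[h_vB]$.

For the other summand, put $f(u)=\mathbb E[(gb)(\tau_n+u-Z/\Gamma)]$. Two integrations by parts give
$$\begin{aligned}\mathbb E_{P_0}[h_v\,B_0(x,\Gamma v\cdot z)]&=\int_0^\infty f(u)\sin(\omega u)\,du\\&=\frac{f(0)}\omega-\frac1{\omega^2}\int_0^\infty f''(u)\sin(\omega u)\,du.\end{aligned}$$
Here $f(0)\to g(\tau)>1$ and $\|f''\|_1\le\|(gb)''\|_1=O(1)$. The expression is therefore at least $1/\omega$ for large $n$. By Equation 6,
$$P_v(h_v)\ge\beta-4\epsilon+8e^{-1/2}\epsilon-e^{-\Omega(n)}\ge\beta.$$

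*Step 4: distinguishing the cases.* Run the supposed learner, stopping it at its time bound. In the planted case, with probability $2/3$ its output satisfies
$$P_v(h)-Q(h)\ge\beta-\alpha-2\epsilon.$$
In the null case, (b) shows that *every* test satisfies
$$P_0(h)-Q(h)\le\beta-\alpha-4\epsilon.$$
Estimating this difference from $O(\epsilon^{-2})$ further samples distinguishes the cases with constant advantage, in time $\mathrm{poly}(n)$. ∎

**Corollary 7.** *Under the CLWE assumption, the following hold for symmetric log-concave classes.*

1. *$\mathrm{Reach}(\alpha,\beta)$ is efficiently solvable if and only if $\alpha\le1/2\le\beta$.*
2. *Fix $e_0\in(0,1/2)$, and suppose some linear test has balanced error at most $e_0$. A test of balanced error at most $e_0+\epsilon$ can be found efficiently if and only if $e_0\le1/4$.*

*Proof.* Part 1 combines Theorems 4 and 6. If $e_0\le1/4$, apply Corollary 5 with $\rho=1$. Otherwise, choose $0<\alpha<\beta<1/2$ with $\beta-\alpha=1-2e_0$. Step 4 above uses only that the output has balanced error at most $e_0+\epsilon$. ∎

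*Remark 4.* Periodic structure along a hidden direction underlies earlier lattice reductions for halfspaces (Diakonikolas et al., 2022; 2023; Tiegel, 2023). The common strip is what lets us keep both classes log-concave and place the hard instance at a prescribed ROC point.

## 7. Ranking the best

Theorem 6 concerns small additive errors. At the head of the list, the gap becomes large and multiplicative.

We show this unconditionally in the statistical query (SQ) model. The learner knows $Q$. It accesses $P$ by submitting functions with values in $[-1,1]$, whose expectations are returned up to an adversarial additive tolerance. The proof uses the hidden-direction and moment-correction method of Diakonikolas et al. (2017), arranged to preserve log-concavity.

**Theorem 8.** *For every $\xi\in(0,1)$ there are $c,C>0$ with the following property. Let $\alpha<c$, $d\ge\log^C(1/\alpha)$ and $Q=\mathcal N(0,I_d)$, and put*
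$$N=d^{\,c\log(1/\alpha)/\log\log(1/\alpha)}.$$
*There are symmetric log-concave distributions $P_v$, indexed by unit vectors, for each of which a linear test achieves $(\alpha,\alpha^\xi)$. However, for uniformly random $v$ and a suitable oracle, any SQ algorithm making at most $N$ queries of tolerance $1/N$ outputs, with probability at least $0.9$, a test with*
$$P_v(h)\le Q(h)+\alpha.$$

*Proof.* Let $\varphi$ be the standard normal density, and let $z$ be its upper $\alpha$-quantile. Put
$$T=\xi z/2,\qquad m=\lfloor T^2/(4\log T)\rfloor.$$
Then $m=\Theta_\xi(\log(1/\alpha)/\log\log(1/\alpha))$. Define the even log-concave function
$$A_0(t)=\begin{cases}\varphi(t),&|t|\le T,\\ \varphi(T)e^{-T(|t|-T)},&T<|t|\le z+1,\\ 0,&|t|>z+1.\end{cases}$$

*Matching moments.* For $|t|>T$, we have $|\varphi-A_0|\le\varphi(T)e^{-T(|t|-T)}$. In the same range, $|t|^l\le T^le^{T(|t|-T)/2}$ for all $l\le m$. Hence
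$$\left|\int t^l(\varphi-A_0)\,dt\right|\le T^me^{-T^2/2}\le e^{-T^2/4}.$$

Let $\pi_0,\dots,\pi_m$ be the orthonormal polynomials for the weight $(1-t^2)^3$ on $[-1,1]$. These are Jacobi polynomials, with coefficients of size $e^{O(m)}$. Set
$$u(t)=(1-t^2)_+^3\sum_{l=0}^m\pi_l(t)\int\pi_l\,(\varphi-A_0).$$
This function is even and twice continuously differentiable. Its $C^2$ norm is at most $e^{O(m)-T^2/4}=o(1)$. Since $(\log\varphi)''=-1$, for small $\alpha$ the function $A=A_0+u$ is nonnegative and log-concave. By construction, it has the same moments of orders $0,\dots,m$ as $\varphi$. In particular, it is a probability density.

*A good linear test.* Let $P_v$ have density $A$ along $v$ and be independently standard Gaussian on $v^\perp$. The test $[\![v\cdot x>z]\!]$ has false positive rate $\alpha$. Its recall is at least
$$\varphi(T)e^{-T(z+1-T)}\ge e^{-Tz}=e^{-\xi z^2/2}\ge\alpha^\xi.$$

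*Indistinguishability.* Put $D_v=dP_v/dQ-1$, and take inner products in $L^2(Q)$. Since $A/\varphi\le e^{z^2/2}$, we have $\|D_v\|^2\le e^{z^2/2}$. The Hermite expansion of $D_v$ has no terms of degree at most $m$, so
$$|\langle D_v,D_{v'}\rangle|\le e^{z^2/2}\,|v\cdot v'|^{m+1}.$$

Let $v,v'$ be independent and uniform, and fix any $f$ with $|f|\le1$. Bounding the operator norm of $\mathbb E_v[D_v\otimes D_v]$ by its Hilbert–Schmidt norm gives
$$\mathbb E_v\langle D_v,f\rangle^2\le\left(\mathbb E\langle D_v,D_{v'}\rangle^2\right)^{1/2}\le e^{z^2/2}\left(\frac{2m+1}d\right)^{(m+1)/2}.$$
Now $e^{z^2/2}\le T^{8(m+1)/\xi^2}$. For large $C$, the last display is therefore at most $d^{-m/4}$, and also $d^{-m/16}\le\alpha$. Markov's inequality gives
$$\mathbb P_v\left(|\mathbb E_{P_v}f-\mathbb E_Qf|>d^{-m/16}\right)\le d^{-m/8}.\tag{7}$$

Choose $c$ so that $N\le d^{m/16}$. Let the oracle answer with the expectation under $Q$ whenever that answer is valid. Fix the learner's randomness, and consider its run when all answers come from $Q$. Its queries and output form at most $N+1$ functions independent of $v$. By Equation 7, with probability at least $0.9$ none of their expectations differs by more than $d^{-m/16}$ under $P_v$. On that event, the actual run is the same, and $P_v(h)\le Q(h)+\alpha$. ∎

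*Remark 5.* At false positive rate $\alpha$, the best linear scorer can thus have recall $\alpha^{0.01}$, while SQ algorithms with $\mathrm{poly}(d,1/\alpha)$ resources obtain at most $2\alpha$. The bound covers any loss, convex or not, that is minimised using such queries. Changing the weight function or the link cannot avoid it.

## 8. Conclusion

For symmetric log-concave classes, the best linear scorer at a chosen ROC point can be matched efficiently when it classifies at least half of each class correctly. The algorithm updates on a single rank in each class, and succeeds where convex proper losses do not. Under the CLWE assumption, every other point is hard. The computational difficulty of ranking the best thus comes from low recall, and not from a low false positive rate.

Two questions remain open. One is whether the $\epsilon^{-3}$ in Theorem 4 can be reduced to the $\epsilon^{-2}$ attained by exhaustive empirical risk minimisation. The other is whether the multiplicative gap of Theorem 8 can be derived from a lattice assumption.

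## References

Adamczak, R., Litvak, A. E., Pajor, A., and Tomczak-Jaegermann, N. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the AMS*, 2010.

Anderson, J. and Rademacher, L. Efficiency of the floating body as a robust measure of dispersion. In *SODA*, 2020.

Anderson, T. W. and Bahadur, R. R. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 1962.

Awasthi, P., Balcan, M.-F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

Ball, K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 1988.

Bobkov, S. G. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields*, 2010.

Boyd, S., Cortes, C., Mohri, M., and Radovanovic, A. Accuracy at the top. In *NIPS*, 2012.

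Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. In *STOC*, 2021.

Buja, A., Stuetzle, W., and Shen, Y. Loss functions for binary class probability estimation and classification: Structure and applications. Manuscript, 2005.

Clémençon, S. and Vayatis, N. Ranking the best instances. *Journal of Machine Learning Research*, 2007.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

Diakonikolas, I., Kane, D. M., and Ren, L. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*, 2023.

Glasserman, P. and Li, M. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.

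Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

Kim, S.-J., Magnani, A., Samar, S., Boyd, S., and Lim, J. Pareto optimal linear classification. In *ICML*, 2006.

Lagoa, C. M., Li, X., and Sznaier, M. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, 2005.

Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Menon, A. K. and Ong, C. S. Linking losses for density ratio and class-probability estimation. In *ICML*, 2016.

Meyer, M. and Reisner, S. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, 1991.

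Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

Tiegel, S. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

van Zwet, W. R. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

Zhou, B. and Skiena, S. Does it pay to optimize AUC? arXiv:2306.01528, 2023.
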